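# A quadratic threshold for equitable tours in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an even number $n$ of cities, the Equitable Traveling Salesman Problem seeks a tour whose two perfect matchings have costs as close as possible. The tour is equitable if these costs are equal. We study complete instances defined by points in the plane with diameter $D$. For every even $n\ge4$, we construct $n$ integer points with $D<90n^2$ that have no equitable tour, whether distances are exact or rounded to integers. The exponent is best possible: there is a constant $\gamma>0$ such that, for sufficiently large even $n$, every rounded instance with $D\le\gamma n^2$ has an equitable tour, which can be found in polynomial time. For exact distances, the worst-case optimum is $\Theta(D/n^2)$. Without a bound on the diameter, deciding whether a rounded instance has an equitable tour is NP-complete.

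*Keywords:* Combinatorial optimization; Traveling Salesman Problem; Balanced optimization; Euclidean instances; Worst-case analysis

## 1. Introduction

Consider a complete graph on a set $V$ of $n$ cities, with $n$ even and with edge costs $d(u,v)$. Color the edges of a tour $T$ alternately blue and red, and let $\operatorname{val}(T)$ be the blue cost minus the red cost. The Equitable Traveling Salesman Problem (ETSP) of Kinable, Smeulders, Delcour, and Spieksma (2017) is to minimize $|\operatorname{val}(T)|$. We denote the minimum by OPT. A tour with value $0$ is *equitable*: two drivers who change places at every city then drive equally far.

Suppose that the cities are points in the plane. Write $|uv|$ for Euclidean distance and $D=\max|uv|$ for the diameter. We call an instance

- *Euclidean* if $d(u,v)=|uv|$;
- *rounded* if $d(u,v)$ is the integer nearest to $|uv|$, as in TSPLib (Reinelt, 1991);
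- *near-Euclidean* if $d(u,v)$ differs from $|uv|$ by at most $1$.

The last class contains the other two.

Kinable et al. (2017) prove that ETSP is NP-hard on complete graphs. Yet each of the nine complete geometric instances in their experiments has an equitable tour, which local search finds almost immediately. This leads us to ask how far such behavior is forced by geometry.

The closest earlier result we know is due to Ophelders, Lambers, Spieksma, and Vredeveld (2021): a complete graph with even $n\ge6$ and only two different edge costs has an equitable tour. Two easy examples indicate what can be expected beyond this. On a line, any tour alternating between the left half and the right half of the cities is equitable for exact distances. In a general metric, integer costs below $2n$ can already exclude equitable tours: give the edges at one city the costs $n+1,\dots,2n-1$, and give all other edges cost $n$.

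We show that, for rounded instances in the plane, the first obstruction appears at diameter $\Theta(n^2)$. For Euclidean instances, the largest possible value of $\mathrm{OPT}/D$ is $\Theta(n^{-2})$. Our existence theorem is asymptotic, and its constants do not cover the benchmark instances themselves.

Several of our tools come from earlier work. Gutin and Patel (2014) analyze tour costs through alternating sums on 4-cycles and vertex potentials. Boyadzhiyska, Das, Lesgourgues, and Petrova (2025) reserve 4-cycles to correct color parities in a Hamiltonian cycle, and insert leftover vertices by the pigeonhole principle. Their extremal coloring, like our example, has one exceptional vertex. We also use dissociated sets (see Tao & Vu, 2006) and the linear programming rounding of Beck and Fiala (1981) and Bárány and Grinberg (1981). Our geometric lemma finds a small but nonzero alternating sum of four distances. It is in the spirit of the theorem of Solymosi (2003) that $n$ points in the plane with integer distances have diameter $\Omega(n)$.

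Section 2 gives the lower bound and the hardness result. Section 3 finds small moves in planar point sets, and Section 4 uses them to prove the upper bound. Section 5 concludes.

## 2. Instances with one city off a line

Let $h$ and $y$ be positive integers, and let $A$ be a set of $n-1$ positive integers. Place a city $x$ at $(0,y)$ and, for each $t\in A$, a city $t$ at $(ht,0)$. Put
$$f(t)=\sqrt{h^2t^2+y^2}-ht,$$
and write $d(x,t)=ht+e(t)$. Thus $e(t)=f(t)$ in the Euclidean instance, and $e(t)$ is the integer nearest to $f(t)$ in the rounded instance.

Apart from the terms $e(t)$, the cost of an edge is the abscissa of its right end minus that of its left end. Each city lies on two edges of a tour. Hence, if $u$ and $v$ are the blue and red neighbors of $x$, then
$$\operatorname{val}(T)=2h\sum_{t\in A}\varepsilon_t\,t+e(u)-e(v)\qquad\text{for some }\varepsilon_t\in\{0,\pm1\}.\tag{1}$$
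With $r=\sqrt{h^2t^2+y^2}$, we also have
$$-f'(t)=\frac{hy^2}{r(r+ht)}\ge\frac{hy^2}{2(h^2t^2+y^2)}.\tag{2}$$

### 2.1. A lower bound

**Theorem 1.** *For every even $n\ge4$ there are $n$ integer points with $D<90n^2$ such that the Euclidean instance has $\mathrm{OPT}\ge2$ and the rounded instance has no equitable tour.*

**Proof.** Take $A=\{n+1,\dots,2n-1\}$, $h=40n$ and $y=h\lfloor\sqrt n\rfloor$. Then $h^2n/2\le y^2\le h^2n$. For $n\le t\le2n$ we have $h^2t^2+y^2\le5h^2n^2$, so $D\le\sqrt5\,hn<90n^2$. On the same interval,
$$0<f(t)\le\frac{y^2}{2ht}\le\frac h2,\qquad -f'(t)\ge\frac{h}{20n}=2.$$
Thus $2\le|f(u)-f(v)|\le h/2$ for distinct $u,v\in A$. By (1), the value of every Euclidean tour is at distance at least $2$ from every multiple of $2h$. In the rounded instance, $1\le|e(u)-e(v)|\le h/2+1$, so no tour value is a multiple of $2h$. □

### 2.2. Complexity analysis

The same configuration strengthens Theorem 2 of Kinable et al. (2017) from arbitrary complete graphs to points in the plane. Like their reduction, ours uses exponentially large numbers.

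**Theorem 2.** *Deciding whether a rounded instance with integer coordinates has an equitable tour is NP-complete, even if all cities but one are collinear.*

**Proof.** Membership in NP is clear. Take an instance of Subset Sum (Karp, 1972), with positive integers $\alpha_1,\dots,\alpha_m$ and target $\tau>0$. Put $B=1+\tau+\sum_i\alpha_i$ and $s=2m$, and define
$$a_{2i-1}=3\cdot5^iB,\qquad a_{2i}=3(5^iB+\alpha_i),\qquad b=3\Big(\tau+B\sum_{i=1}^m5^i\Big).$$
For a yes-instance, $b$ is a subset sum of $a_1,\dots,a_s$. Conversely, suppose $b=\sum_k\delta_ka_k$ with $\delta_k\in\{0,\pm1\}$. Dividing by $3$ and reducing modulo $B$ gives $\sum_i\delta_{2i}\alpha_i=\tau$. Comparing powers of $5$ then gives $\delta_{2i-1}+\delta_{2i}=1$. So every $\delta_{2i}$ is $0$ or $1$, and we have a yes-instance.

Put $a_0=b+1$, $M=2+\sum_{k=0}^sa_k$ and $N=(s+4)M$. Let $A$ consist of
$$M,\quad M+a_0,\quad 2M,\quad (s+3)M,\quad N,$$
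and the pairs $(k+2)M,\ (k+2)M+a_k$ for $k=1,\dots,s$. Let $h=8N^2$.

We choose $y$ so that $e(M)-e(N)=2h$. This integer is $0$ for $y=0$, and is at least $h(N-M)-h/2-1>2h$ for $y=hN^2$. It changes by at most $1$ when $y$ increases by $1$, since each rounded distance increases by $0$ or $1$. Binary search therefore finds a suitable $y$. As $y\ge f(M)\ge h$, inequality (2) gives $-f'\ge2$ on $[M,N]$. Hence $e$ is strictly decreasing on $A$, and $0<|e(u)-e(v)|\le2h$ for distinct $u,v\in A$.

Suppose there is an equitable tour. Then (1) gives $\sum_t\varepsilon_tt=\pm1$. Reducing modulo $M$ shows that $\sum_{k=0}^s\delta_ka_k=\pm1$ for some $\delta_k\in\{0,\pm1\}$. Reducing modulo $3$ shows that $\delta_0$ equals the right-hand side. Thus $b$ is a $\{0,\pm1\}$-combination of $a_1,\dots,a_s$, and we have a yes-instance.

For the converse, start with the cycle
$$x,\ M,\ M+a_0,\ (s+3)M,\ 2M,\ N,\ x,$$
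with its first edge red. Its value is $2ha_0+e(N)-e(M)=2hb$. Insert the pairs $k=s,\dots,1$ successively into the blue edge entering $2M$. Visiting the right city of pair $k$ first lowers the value by $2ha_k$. Visiting the left city first leaves it unchanged. A subset with sum $b$ therefore yields an equitable tour. □

## 3. Small moves in the plane

From now on, $\gamma=10^{-12}$ and $n$ is sufficiently large. We do not optimize constants.

**Definition 3.** A *switch* is a path $S=(v_1,v_2,v_3,v_4)$ on four distinct cities. To *flip* it is to replace it by $(v_1,v_3,v_2,v_4)$. Its *gain* is
$$g(S)=d(v_1,v_3)+d(v_2,v_4)-d(v_1,v_2)-d(v_3,v_4).$$
The switch is *fine* if $1/2\le|g(S)|\le n/20$. We write $g_E(S)$ for the gain computed with exact Euclidean distances.

A flip is a special case of the mono-color 2-opt move of Kinable et al. (2017). If a tour contains $S$, flipping $S$ changes its value by $g(S)$ when $v_1v_2$ is blue, and by $-g(S)$ otherwise. The effects of flipping vertex-disjoint switches add up. The flipped switch has gain $-g(S)$.

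We first find a switch inside a cluster, and then inside a well-separated set.

**Lemma 4.** *Any 28 points in the plane with pairwise distances in $[5,\delta]$ contain a switch with $5\le g_E\le2\delta$.*

**Proof.** We use an argument of the type of Erdős and Szekeres (1935). Rotate so that the abscissas are distinct, and divide the rightward directions into three sectors of $60^\circ$. Label each point with three numbers: for each sector, the largest number of edges in a path that ends at the point and has all its directions in that sector. If $v$ lies to the right of $u$, then $v$ has the larger entry for the sector containing $v-u$. So the labels are distinct. Since $28>3^3$, some path $(v_1,v_2,v_3,v_4)$ has all three directions in one sector.

Projecting onto its first and last edges gives
$$|v_1v_3|\ge|v_1v_2|+\tfrac12|v_2v_3|,\qquad |v_2v_4|\ge|v_3v_4|+\tfrac12|v_2v_3|.$$
Hence $g_E\ge|v_2v_3|$. The triangle inequality gives $g_E\le2|v_2v_3|$. □

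**Lemma 5.** *Let $\rho=n/100$. Let $P$ be a set of at least $n/250000$ points in the plane, with pairwise distances in $[\rho,\gamma n^2]$. Then $P$ contains a switch with $5\le|g_E|\le\rho$.*

**Proof.** For $p\in P$, choose a nearest neighbor $p'\in P$ and put $r_p=|pp'|\ge\rho$. Call $p$ *flat* if the horizontal projection of the segment $pp'$ has length at least $r_p/\sqrt2$. After interchanging the axes if necessary, at least half of the points are flat.

For a vertical line, let $Q$ be the set of flat points whose segments meet it. The integral of $\sum_{p\in Q}1/r_p$ over all positions of the line is at least $|P|/(2\sqrt2)$. The positions with $Q\ne\emptyset$ lie in an interval of length $\gamma n^2$. We can therefore fix a line with
$$\sum_{p\in Q}\frac1{r_p}\ge\frac{|P|}{2\sqrt2\,\gamma n^2}>\frac{10^6}{n}.\tag{3}$$

Choose $a\in Q$ with $r_a$ minimum. We claim that some $b\in Q$ satisfies
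$$|ab|>100\,r_ar_b/\rho.\tag{4}$$
Suppose not. For an integer $j\ge0$, put $r=2^jr_a$ and consider the points $b\in Q$ with $r\le r_b<2r$. They lie within $2r$ of the line and within $200rr_a/\rho$ of $a$. The open discs of radius $r/2$ around them are disjoint, and fit in a rectangle of width $5r$ and height $401rr_a/\rho$. Comparing areas, there are at most $3000r_a/\rho$ such points. They contribute at most $3000\cdot2^{-j}/\rho$ to the sum in (3). Summing over $j$ gives at most $6000/\rho=6\cdot10^5/n$, a contradiction.

Take $b$ as in (4) and put $L=|ab|$. Then $L>100\max(r_a,r_b)$, so $S=(a',b,b',a)$ has four distinct points. For $s,t\in[0,1]$, let
$$z(s,t)=b+t(b'-b)-a-s(a'-a),$$
and let $\nu(s,t)$ be a unit vector orthogonal to $z(s,t)$. Then
$$g_E(S)=\int_0^1\!\!\int_0^1\frac{\partial^2|z|}{\partial s\,\partial t}\,ds\,dt
=-\int_0^1\!\!\int_0^1\frac{\langle a'-a,\nu\rangle\langle b'-b,\nu\rangle}{|z|}\,ds\,dt.$$
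We have $0.98L\le|z|\le1.02L$. Both segments meet the vertical line, so the horizontal component of $z$ has absolute value at most $r_a+r_b\le0.02L$. In absolute value, the vertical component of $\nu$ is therefore at most $0.021$, and its horizontal component is at least $0.99$. Since $a$ and $b$ are flat,
$$|\langle a'-a,\nu\rangle|\ge0.6r_a,\qquad|\langle b'-b,\nu\rangle|\ge0.6r_b.$$
The integrand is continuous and never zero, so it has constant sign. It follows that
$$\frac{r_ar_b}{3L}\le|g_E(S)|\le\frac{2r_ar_b}{L}.$$
The right-hand side is below $\rho$ by (4). The left-hand side is at least $\rho^2/(3\gamma n^2)>5$. □

**Lemma 6.** *Suppose that $D\le\gamma n^2$ and that every cost differs from the Euclidean distance by at most $1.01$. Then every $U\subseteq V$ with $|U|\ge n/2$ contains a fine switch, or 29 cities with pairwise distances at most $\sqrt2$.*

**Proof.** Tile the plane with half-open unit squares. We may assume that each contains at most 28 cities of $U$. Keep one city from each occupied square. Classify the squares by their two indices modulo $6$, and keep the class with the most occupied squares. At least $|U|/(28\cdot36)$ cities remain, with pairwise distances at least $5$.

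Now tile the plane with squares of side $\rho=n/100$. If one contains 28 of the remaining cities, apply Lemma 4. Otherwise, again keep one city per occupied square, and keep the largest class modulo $2$. This leaves at least
$$\frac{n}{2\cdot28\cdot36\cdot27\cdot4}>\frac n{250000}$$
cities with pairwise distances at least $\rho$, and Lemma 5 applies.

Either way, some switch has $5\le|g_E|\le3\rho$. Since $|g-g_E|\le4.04$, it is fine. □

## 4. Building a tour

Fine switches will correct the error caused by one exceptional city, such as $x$ in Section 2. We also need to control the rest of the tour. The next two lemmas do this without using geometry.

For a labeling $\lambda$ of the edges by vectors, let $\lambda(T)$ denote the sum of the blue labels of $T$ minus the sum of its red labels. We write $\|\cdot\|$ for the maximum norm.

### 4.1. Joining prescribed paths

**Lemma 7.** *Let each edge have a label $\lambda(uv)\in\mathbb Z^k$ of norm at most $2$. Suppose $V$ is partitioned into paths, each with an odd number of cities that is at most $q$. Suppose also that at least two of the paths are single cities. Then one can find in polynomial time a tour $T$ that contains all these paths and satisfies $\|\lambda(T)\|\le8kq$.*

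**Proof.** The number of paths is even. Set aside two single cities $w,w'$, give each other path a direction, and form pairs $(P_i,P_i')$ for $i=1,\dots,m$. For $\sigma\in\{\pm1\}^m$, let $(Q_i,Q_i')$ be $(P_i,P_i')$ if $\sigma_i=1$, and $(P_i',P_i)$ otherwise. Let $T_\sigma$ be the union of the two paths
$$wQ_1\cdots Q_mw'\qquad\text{and}\qquad wQ_1'\cdots Q_m'w',$$
where the first starts with a blue edge. The edge entering $Q_i$ is blue exactly when $i$ is odd, whatever $\sigma$ is. The edge entering $Q'_i$ has the other color.

Group the edges of $T_\sigma$ into those at $w$, those at $w'$, those inside a pair, and those joining two consecutive pairs. The contribution of each group to $\lambda(T_\sigma)$ depends on at most two signs. It is negated when $\sigma$ is negated, because this only interchanges the colors. An odd function on $\{\pm1\}^2$ is linear. Hence
$$\lambda(T_\sigma)=\sum_i\sigma_i\Lambda_i$$
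for fixed vectors $\Lambda_i$. Changing $\sigma_i$ replaces or recolors at most $2(q+1)$ edges, so $\|\Lambda_i\|\le4(q+1)\le8q$.

Take a vertex $\xi$ of the nonempty polytope $\{\xi\in[-1,1]^m:\sum_i\xi_i\Lambda_i=0\}$. At most $k$ of its coordinates differ from $\pm1$. Rounding each to a nearest sign gives the required $\sigma$. □

### 4.2. Describing the costs by few numbers

A *family* is a set of vertex-disjoint switches. It *represents* a number if that number is a $\{0,\pm1\}$-combination of its gains. Put $\ell=\lceil5\log_2n\rceil$ and $k=5\ell$.

**Lemma 8.** *Suppose that all costs are multiples of $n^{-2}$ and lie in an interval of length $n^2$. In polynomial time one can find a set $Z$ of $O(\log^5n)$ cities, a city $o\in Z$, a vector $\beta\in\mathbb Q^k$, and edge labels $\lambda(uv)\in\mathbb Z^k$ of norm at most $2$, with the following properties.*

*(a) Put $s_z(u)=d(z,u)-d(o,u)$ for $z\in Z$ and $u\notin Z$. If no two cities of $Z$ are adjacent in a tour $T$, then*
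$$\operatorname{val}(T)=\langle\lambda(T),\beta\rangle+\sum_{z\in Z}\big(s_z(z^b)-s_z(z^r)\big),\tag{5}$$
*where $z^b$ and $z^r$ are the blue and red neighbors of $z$.*

*(b) The procedure also gives $4000\ell^3$ mutually vertex-disjoint families in $V\setminus Z$. Each has at most $\ell$ switches and represents every coordinate $\beta_j$.*

**Proof.** Call a family *dissociated* if its subfamilies have pairwise different total gains. These totals are multiples of $n^{-2}$ in an interval of length at most $n^3/2$, so there are at most $n^5$ of them. A dissociated family therefore has at most $\ell$ switches. In particular, we can test dissociation and find representations by enumeration in polynomial time.

Put $t=4000\ell^3+5$. We maintain $(\ell+1)t$ mutually vertex-disjoint dissociated families, initially empty. Suppose there are a family $F$ and a switch $S$ such that

- $S$ is disjoint from $F$ and from all families larger than $F$, and
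- $F\cup\{S\}$ is dissociated.

Then add $S$ to $F$, and delete from the other families the at most four switches that meet $S$. In the sum of $6^{|F'|}$ over all families $F'$, this gains $5\cdot6^{|F|}$ and loses at most $4\cdot6^{|F|}$. The sum never exceeds $(\ell+1)t6^\ell$, so the process stops after polynomially many steps.

At the end, some $t$ families have the same size. Select them, and let $Z_0$ consist of the cities in all strictly larger families. Then $|Z_0|\le4\ell(\ell+1)t=O(\log^5n)$.

Let $F$ be selected, and let $S$ be a switch in $V\setminus Z_0$ disjoint from $F$. Since the process has stopped, two subfamilies of $F\cup\{S\}$ have the same total gain. Exactly one of them contains $S$, because $F$ is dissociated. Thus $F$ represents $g(S)$.

Let $\beta_1,\dots,\beta_k$ list the gains in five of the selected families, padded with zeros. The other $t-5$ selected families represent every $\beta_j$, and we use them for (b). Any switch in $V\setminus Z_0$ misses one of the first five families. Its gain is therefore a $\{0,\pm1\}$-combination of the $\beta_j$.

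Choose three cities $o,o',o''$ outside $Z_0$ and outside the selected families, and put $Z=Z_0\cup\{o,o',o''\}$. For $u\notin Z$, define
$$p(u)=d(u,o)-\kappa/2,\qquad\text{where }\kappa=d(o,o')+d(o,o'')-d(o',o'').$$
For distinct $u,v\notin Z$, expanding the gains shows that
$$d(u,v)-p(u)-p(v)=g(u,o',v,o)+g(u,o,o',o'').$$
We can write this number as $\langle\lambda(uv),\beta\rangle$, where $\lambda(uv)\in\mathbb Z^k$ has norm at most $2$. Fix one such label for each edge outside $Z$, and give label $0$ to the edges meeting $Z$.

For each $u\notin Z$, subtract $p(u)$ from the cost of every edge at $u$. No tour changes value, since each city has one edge of each color. An edge $uv$ outside $Z$ now costs $\langle\lambda(uv),\beta\rangle$, and an edge $zu$ leaving $Z$ costs $s_z(u)+\kappa/2$. This proves (5). □

### 4.3. The upper bound

**Theorem 9.** *There is an $n_0$ such that every near-Euclidean instance with even $n\ge n_0$ and $D\le\gamma n^2$ has a tour $T$ with $|\operatorname{val}(T)|<1$. For rational costs, such a tour can be found in polynomial time. If the costs are integers, the tour is equitable.*

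**Proof.** Round the costs to multiples of $n^{-2}$. This changes the value of any tour by at most $1/n$, so it suffices to reach absolute value at most $1/2$ with the new costs. These lie in an interval of length $\Delta\le2\gamma n^2$, and Lemmas 6 and 8 apply.

Take the objects given by Lemma 8. We partition $V$ into paths, called *pieces*, each with an odd number of cities that is at most $9\ell$. A city is *unused* if it lies outside $Z$ and has not been put into a path. Steps 1 and 2 use only $O(\log^5n)$ cities.

*Step 1: a reserve.* Given $j$ and two families from Lemma 8(b), choose switches from the first with total gain $\beta_j$, and switches from the second with total gain $-\beta_j$. Here a switch with coefficient $-1$ is taken in its flipped form. Concatenate all these switches, and append one unused city lying outside the families.

In a tour containing this piece, the first edges of all its switches have the same color. By flipping one group or the other, we can therefore change the value by either of $\beta_j$ and $-\beta_j$. We make $400\ell^2$ such pieces for every $j$, which takes $2k\cdot400\ell^2=4000\ell^3$ families.

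*Step 2: all but at most one city of $Z$.* Suppose two cities $z,z'\in Z$ are still uncovered. Take disjoint sets $W,W'$ of at least $n/3$ unused cities each. The numbers $s_z(u)+s_{z'}(u')$, for $(u,u')\in W\times W'$, lie in an interval of length $4\Delta$. Hence two different pairs $(u,u')$ and $(v,v')$ give numbers within $1/4$ of each other.

If $u'=v'$, form the path $(u,z,v)$. If $u=v$, form $(u',z',v')$. Otherwise form $(u,z,v,w,u',z',v')$, with another unused city $w$. Repeat until at most one city of $Z$ is uncovered.

Define the *error* of such a path as the sum, over its cities $z\in Z$, of $s_z(\text{predecessor})-s_z(\text{successor})$. Each error has absolute value at most $1/4$. The cities of $Z$ occupy even positions, so the path contributes plus or minus its error to the sum in (5). Reversing the path negates its error.

We now apply differencing, as in Karmarkar and Karp (1982). Orient and sort the paths so that their errors satisfy $1/4\ge\eta_1\ge\eta_2\ge\dots\ge0$. Join path $2i-1$, through one unused city, to the reverse of path $2i$. The resulting piece has at most 15 cities and error $\eta_{2i-1}-\eta_{2i}$. An unpaired last path forms a piece by itself. However these pieces are colored, their total contribution to the sum in (5) has absolute value at most
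$$\eta_1-\eta_2+\eta_3-\cdots\le1/4.\tag{6}$$
If a city $x\in Z$ remains, form a piece $(u_0,x,v_0)$ with any two unused cities.

*Step 3: fine switches.* Repeatedly take a fine switch among the unused cities, and append one more unused city to make a piece. Stop when there are $\lceil n/20\rceil$ such pieces or no fine switch remains. The set $U$ of unused cities still has size at least $n/2$. Make each of its cities a piece. By Lemma 6, either we have at least $n/20$ fine switches, or $U$ contains 29 cities with pairwise distances at most $\sqrt2$.

*Step 4: a first tour.* Lemma 7 gives a tour $T_0$ containing all pieces, with
$$\|\lambda(T_0)\|\le8\cdot5\ell\cdot9\ell=360\ell^2.$$
No two cities of $Z$ are adjacent in $T_0$. If no city $x$ remained in Step 2, put $T_1=T_0$ and skip Step 5.

*Step 5: the last city.* We claim that there are distinct $u,v\in U$, and a set $I$ of our fine switches, such that flipping $I$ changes the value by an amount $H$ with
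$$|s_x(u)-s_x(v)+H|\le1/4.\tag{7}$$

Suppose first that $U$ contains 29 cities with pairwise distances at most $\sqrt2$. On them, $s_x$ varies by at most $2\sqrt2+4.04<7$. Two of them satisfy (7) with $I=\emptyset$.

Otherwise there are $J=\lceil n/40\rceil$ fine switches whose flips all change the value in the same direction. For $0\le i\le J$, let $H_i$ be the change caused by flipping the first $i$ of them. The $H_i$ differ pairwise by at least $1/2$, and lie in an interval of length $Jn/20$. Consider the numbers
$$s_x(u)+H_i\qquad(u\in U,\ 0\le i\le J).$$
There are at least $Jn/2+1$ pairs $(u,i)$, and their numbers lie in an interval of length $Jn/20+2\Delta$. So two different pairs $(u,i)$ and $(v,j)$, with $i\ge j$, give numbers that differ by at most
$$\frac{Jn/20+2\Delta}{Jn/2}\le\frac1{10}+320\gamma<\frac14.$$
The separation of the $H_i$ forces $u\ne v$. Taking the switches $j+1,\dots,i$ as $I$ proves the claim.

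The neighbors of $x$ in $T_0$ are $u_0$ and $v_0$. Obtain $T_1$ by exchanging the position of $u$ with that of the blue neighbor, and the position of $v$ with that of the red neighbor. At most eight edges change, so
$$\|\lambda(T_1)\|\le360\ell^2+32\le400\ell^2.$$
All other pieces keep their positions and colors.

*Step 6: cancellation.* Apply (5) to $T_1$. For each $j$, the coefficient of $\beta_j$ is an integer of absolute value at most $400\ell^2$. Flips in the reserve can therefore cancel $\langle\lambda(T_1),\beta\rangle$ exactly. If Step 5 was performed, also flip $I$. All these switches are vertex-disjoint, so their effects add up. By (6) and (7), the final tour has absolute value at most $1/2$.

Apart from Lemmas 7 and 8, the construction only sorts polynomially many numbers and searches through quadruples of cities. It runs in polynomial time. □

**Corollary 10.** *For even $n\ge n_0$, the supremum of $\mathrm{OPT}/D$ over Euclidean instances with $n$ cities in the plane and $D>0$ lies between $1/(45n^2)$ and $10^{12}/n^2$.*

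**Proof.** The lower bound follows from Theorem 1. For the upper bound, scale the points to diameter $\gamma n^2$ and apply Theorem 9. □

By Theorem 5 of Kinable et al. (2017), the linear relaxations of their formulations FBB and FBP both have value $0$ whenever a tour exists and the two colors have the same edges and costs. Corollary 10 thus also shows that the worst-case additive integrality gap of both formulations, on Euclidean instances in the plane, is $\Theta(D/n^2)$.

## 5. Conclusion

The smallest diameter of a rounded instance in the plane without an equitable tour has order $n^2$, and the worst-case optimum for exact distances has order $D/n^2$. Equally spaced cities on a line, together with one city off the line, are extremal up to a constant factor. For large $n$, rounded instances of diameter at most $\gamma n^2$ can be solved in polynomial time, whereas unrestricted rounded instances are NP-hard.

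The constants in the two bounds are far apart, and our proof needs a very large $n_0$. We also leave open whether rounded instances are strongly NP-hard, and whether the exponent $2$ remains correct in every fixed dimension above two.
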